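# Coset emergence via margin maximization: ReLU networks on finite groups

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks trained to multiply permutations have been reverse engineered in two competing ways, one in terms of irreducible representations and one in terms of cosets of subgroups. Existing theory uses polynomial activations and accounts only for the representations. We solve the maximum margin problem for one-hidden-layer ReLU networks with ordinary weight decay on $S_6$, on $S_n$ for all $n\ge53$, and on two infinite families of simple groups. Every neuron of every optimal network is exactly a coset neuron, and its values on the cosets form an arithmetic progression. On these symmetric groups the logits are also unique and equal an explicit combination of two characters, so both empirical descriptions hold at the optimum. For an arbitrary finite group, we prove that the output weights of every optimal neuron are approximately sparse in the group Fourier basis, with constants independent of the group.

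## 1 Introduction

Mechanistic interpretability can often describe the circuit inside a small trained network. A theory of inductive bias should predict that circuit from the task, the architecture and the regularizer. Morwani et al. (2024) obtained such predictions from margin maximization. For quadratic activations and an $L_{2,3}$ penalty, they derived the Fourier features of Nanda et al. (2023). They also derived the irreducible representations of Chughtai et al. (2023), for real groups satisfying a character condition that holds for $S_n$ up to $n=5$. They left other architectures and norms open. The networks in the group experiments use ReLU, and they display structure that the quadratic theory does not predict.

**Stander et al.'s coset circuits.** Chughtai et al. found that the logit of $c$ on input $(a,b)$ is close to a combination of a few characters of $c^{-1}ab$. They interpreted the network as multiplying representation matrices. Stander et al. (2024) repeated the experiments on $S_5$ and $S_6$ and disputed this interpretation. They found that a typical neuron takes only a few values, one for each coset of a subgroup. For a point stabilizer, its activation has the form
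$$\big(h(a^{-1}(i))-h(b(j))\big)_+ .$$
This vanishes whenever $ab(j)=i$, so an active neuron rules out every answer $c$ with $c(j)=i$. Wu et al. (2025) gave a description that accommodates both findings, and pointed out that the coset account leaves the values of $h$ and the output weights undetermined.

The inputs are one-hot vectors, and nothing in the architecture refers to subgroups. Why should cosets appear, and which subgroups and values should the network choose?

**Our Contributions.**

- We reduce the ReLU maximum margin problem on any finite group to a spectral problem for invariant $\ell_1$ metrics, and develop sharp inequalities for it.
- We determine the margin and the form of every neuron for $S_6$, $S_n$ ($n\ge53$), $A_n$ ($n\ge22$) and $GL_k(\mathbb F_2)$ ($k\ge7$).
- We prove approximate Fourier sparsity for all finite groups. For $S_5$, more than 94% of each neuron's output energy lies in one representation.

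**Informal Theorem (Symmetric groups).** *Let $n\ge53$. Every maximum margin ReLU network of width at least $2n^4$ for multiplication in $S_n$ has the following properties.*

- *Each nonzero neuron is a coset neuron for a point stabilizer or for $A_n$, with equally spaced values on the cosets.*
- *The logits are proportional to $2\chi_{\rm std}(c^{-1}ab)+\operatorname{sgn}(c^{-1}ab)$.*

The threshold 53 is sharp. For $S_6$ we obtain a different exact answer: the natural and the exotic copies of $S_5$ each receive half of the squared norm.

The closest theoretical works are Morwani et al. (2024), whose class-weighted duality is our starting point, and He et al. (2026a). The latter prove that, in a small-logit regime, projected gradient flow on a quadratic network drives each neuron to a rank-one coefficient of one representation. A generic coefficient of a faithful representation takes $|G|$ distinct values, so neither result yields cosets. Both also rely on the fact that a quadratic activation decouples the representations, which ReLU does not do. Appendix A discusses other work.

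**Paper organization:** Section 2 fixes the model and Section 3 states the general lemmas. Sections 4, 5 and 6 treat symmetric groups, two families of simple groups, and arbitrary finite groups. Section 7 lists what remains open. Full proofs are in the Appendix.

## 2 Preliminaries

Let $G$ be a finite group of order $N\ge2$. A neuron is a triple $u,v,w:G\to\mathbb R$, and a network of width $m$ computes
$$f(a,b)[c]=\sum_{i=1}^m\big(u_i(a)+v_i(b)\big)_+\,w_i(c).$$
The *mass* of a neuron is the sum of the squares of its $3N$ weights. The margin of a network is the minimum of $f(a,b)[ab]-f(a,b)[c]$ over all $a,b$ and $c\ne ab$. A *maximum margin network* attains the largest margin $\gamma^*$ among networks of width $m$ and total mass at most 1.

**Theorem 1** (Wei et al., 2019, Theorem 4.1). *Suppose $\gamma^*>0$. As the weight decay coefficient tends to zero, global minimizers of the regularized cross-entropy loss, rescaled to mass 1, have margin tending to $\gamma^*$.*

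Every limit point of these rescaled minimizers is therefore a maximum margin network.

Expectations over finite sets are uniform. For a function on $G$, put $\|u\|^2=\mathbb E|u|^2$ and $\sigma(u)=\|u-\mathbb Eu\|$. The letters $\rho,\pi$ range over the nontrivial irreducible unitary representations, with dimensions $d_\rho$ and characters $\chi_\rho$. We take them real when possible. The Fourier transform is $\hat u(\rho)=\mathbb E_g\,u(g)\rho(g)$, so
$$u(g)=\mathbb Eu+\sum_\rho d_\rho\operatorname{tr}\big(\hat u(\rho)\rho(g)^*\big),\qquad \sigma(u)^2=\sum_\rho d_\rho\|\hat u(\rho)\|_F^2 .$$

A doubly transitive action on $n$ points has an irreducible *standard representation*, of dimension $n-1$ and character $\operatorname{fix}-1$. For example, sgn is the standard representation of the action of $S_k$ on the two cosets of $A_k$. We use the constants
$$\kappa=\frac2{\sqrt3},\qquad \kappa_n=\kappa\sqrt{1-n^{-2}},\qquad \eta_n=\frac{\kappa_n}{\sqrt{n-1}} .$$

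**Definition (Coset neuron).** Let $G$ act doubly transitively on a set $\Omega$ of size $n$. Take $i,j\in\Omega$, $\alpha>0$, and a bijection $h$ from $\Omega$ to the $n$-term arithmetic progression of mean 0 and variance 1. The associated *coset neuron* is
$$u(a)=\alpha h(a^{-1}i),\qquad v(b)=-\alpha h(bj),\qquad w(c)=\alpha\sqrt{\tfrac2{n-1}}\,\big(1-n\mathbf 1[cj=i]\big).$$

Its mass is $4N\alpha^2$. The level sets of $u$ are the right cosets of the stabilizer of $i$, and those of $v$ are the left cosets of the stabilizer of $j$.

## 3 Theoretical Approach

The lemmas of this section are proved in Appendix B.

### 3.1 From neurons to invariant metrics

A *class weighting* is a probability distribution $\tau$ on $G\setminus\{e\}$ invariant under conjugation and inversion. Define
$$Lw(c)=w(c)-\sum_g\tau(g)w(cg),\qquad \lambda_\rho=1-\sum_g\tau(g)\frac{\chi_\rho(g)}{d_\rho},\qquad \mu_\rho=\frac{\lambda_\rho}{\sqrt{d_\rho}} .$$
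The self-adjoint operator $L$ kills constants and multiplies $\hat w(\rho)$ by $\lambda_\rho\in[0,2]$. As in Morwani et al., the *weighted margin* of a neuron is
$$\psi_\tau=\mathbb E_{a,b}\big[(u(a)+v(b))_+\,Lw(ab)\big].$$

We apply Fourier analysis to the level sets $A_t=\mathbf 1[u>t]$ of the weights. Define the positive semidefinite matrices
$$S_\rho(u)=2d_\rho\int\hat A_t(\rho)\hat A_t(\rho)^*\,dt .$$
They describe the invariant pseudometric induced by $u$:
$$D_u(g):=\mathbb E_a|u(ga)-u(a)|=\sum_\rho\operatorname{tr}\big(S_\rho(u)(I-\rho(g)^*)\big).\tag{1}$$
Put
$$J(u)=\|LD_u\|=\Big(\sum_\rho\mu_\rho^2\|S_\rho(u)\|_F^2\Big)^{1/2},\qquad M(\tau)=\max_{\sigma(u)=1}J(u).$$
For a neuron, write $\tilde v(a)=-v(a^{-1})$ and $F(c)=\mathbb E_a|u(ca)-\tilde v(a)|$.

**Lemma 2 (Single neuron optimization).** *The largest value of $\psi_\tau$ among neurons of mass $P$ is $PM(\tau)/(4\sqrt2N)$. Call a nonzero maximizer $\tau$-optimal. After a positive rescaling, every $\tau$-optimal neuron satisfies*
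$$\mathbb Eu=\mathbb Ev=0,\qquad \sigma(u)=\sigma(v)=1,$$
$$J(u)=J(\tilde v)=\|LF\|=M(\tau),\qquad w=\sqrt2\,LF/M(\tau).$$

**Lemma 3 (Duality).** *For every width and every $\tau$, we have $4\sqrt2N\gamma^*\le M(\tau)$. If equality holds, then in every maximum margin network the total mass is 1, all nonzero neurons are $\tau$-optimal, and*
$$f(a,b)[ab]-f(a,b)[abg]=\gamma^*\qquad\text{whenever }\tau(g)>0.\tag{2}$$
*If $m>N^3$, equality holds for some $\tau$.*

### 3.2 From invariant metrics to cosets

For a nonempty $K\subseteq G$, let $r_\rho(K)=\|\mathbb E_{k\in K}\rho(k)\|_F^2/d_\rho\in[0,1]$.

**Lemma 4.** *If $\sigma(u)=1$, then $\sum_\rho\operatorname{tr}S_\rho(u)<\kappa$. For $|K|=n\ge2$,*
$$\sum_\rho(1-r_\rho(K))\operatorname{tr}S_\rho(u)\le\kappa_n .\tag{3}$$
*Equality in (3) forces $u$ to take $n$ equally spaced values, each equally often.*

A set $K$ is *sharply transitive* if, for any points $i,j$, exactly one of its elements sends $i$ to $j$. Then $r_\rho(K)=0$ for the standard representation. We call a doubly transitive action on $n$ points *admissible* if it has sharply transitive sets $K_1,K_2$ with
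$$\tfrac12\big(r_\pi(K_1)+r_\pi(K_2)\big)\le1-2/n^2\qquad\text{for all }\pi.$$

Let $\rho$ be the standard representation of a doubly transitive action on $n$ points. We call $u$ *pure of type $\rho$* if $S_\rho(u)$ has rank one and trace $\kappa_n$, every other $S_\pi(u)$ vanishes, and $u$ takes $n$ equally spaced values equally often.

**Lemma 5 (The leading representation).** *Fix $\tau$ and $\Gamma>0$, and suppose that $\nu_\pi:=\mu_\pi/\Gamma\le25/24$ for every $\pi$. Let $\sigma(u)=1$ and $J(u)\ge\Gamma$. Among the eigenvalues of all the $S_\pi(u)$, let $s$ be the largest and $R$ the sum of the rest. Call the representation $\rho$ containing $s$ leading. Then*
$$s>0.93,\qquad R<\kappa-s<0.225,\qquad 1\le\nu_\rho^2s^2+1.1R^2 .\tag{4}$$
*Moreover:*

*(a) $\nu_\rho>\sqrt3/2$.*

*(b) If $\rho$ is the standard representation of an admissible action on $n$ points and $\nu_\rho\le1/\kappa_n$, then $u$ is pure of type $\rho$.*

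*(c) Let $G=S_n$ with $n\ge5$. If $\rho=\operatorname{sgn}$ and $\nu_\rho\le1$, then $u$ is pure of type $\operatorname{sgn}$. If $\rho=\operatorname{sgn}\otimes\operatorname{std}$, then $\nu_\rho\ge1-6/(n^3-n)$.*

**Lemma 6 (Rigidity).** *Normalize a $\tau$-optimal neuron as in Lemma 2. If $u$ and $\tilde v$ are pure, they have the same type $\rho$, and the neuron is a coset neuron for an action with standard representation $\rho$.*

The construction in the next lemma is a normalized version of the circuits of Stander et al. and Wu et al.

**Lemma 7 (Combining neurons).** *Fix a doubly transitive action on $n$ points, with standard representation $\rho$. For every $\tau$, a coset neuron of mass $P$ has $\psi_\tau=P\eta_n\lambda_\rho/(4\sqrt2N)$. There is also a block of at most $n^4$ coset neurons, of total mass $P$, that computes*
$$\frac{P\eta_n}{4\sqrt2N}\cdot\frac{\operatorname{fix}(c^{-1}ab)-1}{n-1}.$$

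### 3.3 Blueprint for the case studies

1. Combine blocks from Lemma 7 into a network of mass 1 and margin $\Gamma/(4\sqrt2N)$.
2. Choose $\tau$ so that all $\nu_\pi\le1$, and so that $\nu_\rho=1/\kappa_n$ for each action used, where $n$ is its degree and $\rho$ its standard representation.
3. Use Lemma 5 to show that every $u$ with $\sigma(u)=1$ and $J(u)\ge\Gamma$ is pure of one of these types.

Such a pure function has $J(u)=\Gamma$, so $M(\tau)\le\Gamma$. Equality then holds in Lemma 3. This determines $\gamma^*$, and Lemmas 2 and 6 identify every neuron of every maximum margin network.

## 4 Symmetric groups

**Theorem 8.** *Let $G=S_n$ with $n\ge53$, and let $m\ge2n^4$. Then*
$$\gamma^*=\frac{\Gamma}{4\sqrt2\,n!},\qquad \frac1\Gamma=\frac{n(n-1)}{2\sqrt{3(n+1)}}+\frac16 .$$
*Every maximum margin network has the following properties.*

1. *Each nonzero neuron is a coset neuron for the natural action or for the action on the two cosets of $A_n$.*
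2. *These two kinds of neurons have total masses $1-\Gamma/6$ and $\Gamma/6$, respectively.*
3. *For all $a,b,c$,*
$$f(a,b)[c]=\frac{\gamma^*}3\big(\operatorname{fix}(c^{-1}ab)-1\big)+\frac{\gamma^*}6\operatorname{sgn}(c^{-1}ab).$$

*For $5\le n\le52$ and $m>(n!)^3$, the maximum margin exceeds the displayed value and property 1 fails.*

*Proof outline.* The hardest wrong answers differ from $ab$ by a 3-cycle or a transposition. We give transpositions total weight $\Gamma/2$ and put the remaining weight on 3-cycles. Dimension bounds and Lemma 5(a) leave only std, sgn and their product as possible leading representations. Lemma 5(c) excludes the product when $n\ge53$. The logits then follow from (2). Appendix C gives the details.

The group $S_6$ has a second, *exotic* action on six points, obtained by composing the natural action with an outer automorphism. Write $\operatorname{fix}'$ for its number of fixed points.

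**Theorem 9.** *Let $G=S_6$ and $m\ge2\cdot6^4$. Then $\gamma^*=\sqrt{42}/64800$, and every maximum margin network has the following properties.*

1. *Each nonzero neuron is a coset neuron for the natural or the exotic action.*
2. *Each action carries mass $1/2$.*
3. *For all $a,b,c$,*
$$f(a,b)[c]=\frac{\gamma^*}8\big(\operatorname{fix}(c^{-1}ab)+\operatorname{fix}'(c^{-1}ab)-2\big).$$

The proof, also in Appendix C, needs one further ingredient. A third-moment identity shows that level sets cannot concentrate well enough in the ten-dimensional representations.

## 5 Alternating and linear groups

For the next two families a single representation suffices.

**Theorem 10.** *Let $(G,n,\ell)$ be $(A_n,n,3)$ with $n\ge22$, or $(GL_k(\mathbb F_2),2^k-1,2^{k-1})$ with $k\ge7$. For $m\ge n^4$,*
$$\gamma^*=\frac{\ell\,\eta_n}{4\sqrt2\,(n-1)|G|}.$$
*Every nonzero neuron of every maximum margin network is a coset neuron. For $A_n$ its action is the natural one. For $GL_k(\mathbb F_2)$ its action has the same character as the action on nonzero vectors.*

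The last description includes the action on hyperplanes. The proof is in Appendix D.

## 6 General finite groups

For an arbitrary group we prove a quantitative form of the sparsity observed by Chughtai et al. A *normalized matrix coefficient* is a function $g\mapsto\sqrt{d_\rho}\,y^*\rho(g)^*x$ with $x,y$ unit vectors.

**Theorem 11.** *Let $G$ be any nontrivial finite group and let $m>N^3$. Put $C=\pi/\sqrt3$ if all irreducible representations of $G$ are real, and $C=2\pi/\sqrt3$ otherwise. For every nonzero neuron of every maximum margin network,*
$$\frac{w}{\|w\|}=\sum_k a_k\varphi_k,\qquad a_1\ge a_2\ge\dots\ge0,\qquad \sum_ka_k\le C,$$
*where the $\varphi_k$ are orthonormal normalized matrix coefficients. Moreover:*

1. *We have $a_1^2\ge C^{-2}$, and $\sum_{k>r}a_k^2\le C^2/(4r)$ for every $r\ge1$.*
2. *Each of $u$ and $v$ has a nonconstant threshold indicator with at least a fraction $C^{-4}$ of its variance in the representation of $\varphi_1$.*

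For $S_5$, the main group in the experiments, the constants are much better.

**Theorem 12.** *For $G=S_5$, every neuron in Theorem 11 has $a_1^2>0.94$. If $\varphi_1$ belongs to the standard representation of the action on the cosets of $A_5$, $S_4$ or the Frobenius group $F_{20}$, then the neuron is exactly a coset neuron for that action.*

Stander et al. report circuits for all three of these subgroups. Theorems 11 and 12 are proved in Appendix E.

## 7 Discussion

In Theorems 8 and 9, margin maximization determines the subgroups, the values on their cosets, the output weights and the logits. The neurons are those described by Stander et al., and the logits have the character form found by Chughtai et al.

Our results concern global optima on the full multiplication table, and do not show that gradient descent reaches them. The cited experiments train on part of the table and factor the first layer through an embedding, which changes the norm that weight decay penalizes. We have not completely classified the optima for $S_5$ or for $7\le n\le52$. In particular, Theorem 12 does not say which representations occur.

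## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.
- P. Cameron and C. Y. Ku. Intersecting families of permutations. *European J. Combin.* 24, 2003.
- B. Chughtai, L. Chan and N. Nanda. A toy model of universality: reverse engineering how networks learn group operations. *ICML*, 2023.
- D. Ellis, E. Friedgut and H. Pilpel. Intersecting families of permutations. *J. Amer. Math. Soc.* 24, 2011.
- G. Glasser. Variance formulas for the mean difference and coefficient of concentration. *JASA* 57, 1962.
- W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.* 17, 2008.
- J. He, L. Wang, F. Zhang, S. Chen and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026a.
- J. He, L. Wang, S. Chen and Z. Yang. On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking. arXiv:2602.16849, 2026b.
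- R. Ingram. Some characters of the symmetric group. *Proc. Amer. Math. Soc.* 1, 1950.
- G. L. Marchetti, D. Kunin, A. Myers, F. Acosta and N. Miolane. Sequential group composition: a window into the mechanics of deep learning. arXiv:2602.03655, 2026.
- D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao and S. Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. *ICLR*, 2024. arXiv:2311.07568.
- N. Nanda, L. Chan, T. Lieberum, J. Smith and J. Steinhardt. Progress measures for grokking via mechanistic interpretability. *ICLR*, 2023.
- Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9, 1998.
- R. Rasala. On the minimal degrees of characters of $S_n$. *J. Algebra* 45, 1977.
- D. Stander, Q. Yu, H. Fan and S. Biderman. Grokking group multiplication with cosets. *ICML*, 2024. arXiv:2312.06581.
- A. Swaroop. Latent algorithmic structure precedes grokking: a mechanistic study of ReLU MLPs on modular arithmetic. arXiv:2603.23784, 2026.
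- P. H. Tiep and A. Zalesskii. Minimal characters of the finite classical groups. *Comm. Algebra* 24, 1996.
- C. Wei, J. Lee, Q. Liu and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.
- W. Wu, L. Jaburi, J. Drori and J. Gross. Towards a unified and verified understanding of group-operation networks. *ICLR*, 2025. arXiv:2410.07476.

# Appendix

## A Further Related Work

**Algebraic tasks.** The neurons described by Wu et al. (2025) include our coset neurons, with $h$ left free. They verify the accuracy of such circuits but do not prove optimality. Stander et al. (2024) illustrate their circuit with the equally spaced values $4,2,0,-2,-4$. Marchetti et al. (2026) analyze the order in which polynomial networks acquire representations. For modular addition, He et al. (2026b) study training dynamics, mainly with quadratic activations, and Swaroop (2026) studies square-wave ReLU circuits.

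**Techniques.** The convex formulation of wide networks is standard (Bach, 2017). The bound on Gini's mean difference behind Lemma 4 is classical (Glasser, 1962). The factor $d_\rho^{-1/2}$ is the one that governs quasirandom groups (Gowers, 2008). Latin squares and low-degree Boolean functions are established tools for characterizing extremal families of permutations (Cameron and Ku, 2003; Ellis et al., 2011). The Gaussian rounding in Appendix E is the argument behind the $2/\pi$ bound of Nesterov (1998).

## B Proofs for the Theoretical Approach

### B.1 Proof of (1) and Lemma 2

Let $B_t=\mathbf 1[\tilde v>t]$. Then
$$|u(ca)-\tilde v(a)|=\int\big(A_t(ca)+B_t(a)-2A_t(ca)B_t(a)\big)\,dt,$$
so $\hat F(\rho)=-2\int\hat A_t(\rho)\hat B_t(\rho)^*dt$. Taking $\tilde v=u$ gives $\hat D_u(\rho)=-S_\rho(u)/d_\rho$. Together with $D_u(e)=0$, this proves (1) and the formula for $J$. Also $M(\tau)>0$, since $LD_u(e)<0$ for injective $u$.

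List the values taken by $u$ or $\tilde v$ as $t_1<t_2<\cdots$. Let $X_\rho$ be the row of blocks $\sqrt{2d_\rho(t_{k+1}-t_k)}\,\hat A_{t_k}(\rho)$, and define $Y_\rho$ in the same way from $B$. Then
$$X_\rho X_\rho^*=S_\rho(u),\qquad Y_\rho Y_\rho^*=S_\rho(\tilde v),\qquad X_\rho Y_\rho^*=-d_\rho\hat F(\rho).\tag{5}$$
We have $\|XY^*\|_F^2=\langle X^*X,Y^*Y\rangle\le\|XX^*\|_F\|YY^*\|_F$. Cauchy–Schwarz over $\rho$ therefore gives
$$\|LF\|^2=\sum_\rho\mu_\rho^2\|X_\rho Y_\rho^*\|_F^2\le J(u)J(\tilde v).$$

Write $z_+=(z+|z|)/2$. The linear part contributes nothing to $\psi_\tau$, because $ab$ is independent of each of $a,b$ and $\mathbb ELw=0$. Hence
$$\psi_\tau=\tfrac12\langle LF,w\rangle\le\frac{M(\tau)}2\|w\|\sqrt{\sigma(u)\sigma(v)}\le\frac{M(\tau)}{4\sqrt2}\big(\|u\|^2+\|v\|^2+\|w\|^2\big).$$
The last bracket equals $P/N$. Equality at each step gives the stated conditions. They are met by taking $\tilde v=u$ to be a centered maximizer of $J$ and $w=\sqrt2LF/M(\tau)$. ∎

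### B.2 Proof of Lemma 3

The margin is at most the average of the logit gaps over uniform $a,b$ and $g\sim\tau$. This average is the sum of the weighted margins of the neurons. Lemma 2 gives the bound and all the consequences of equality.

Now let $m>N^3$. By homogeneity and Carathéodory's theorem, the logit arrays of networks of mass at most 1 form the convex hull of those of single neurons of mass at most 1. The minimax theorem gives
$$\gamma^*=\min_q\ \max_{\text{mass}\le1}\ \mathbb E_{(a,b,c)\sim q}\big[(u(a)+v(b))_+(w(ab)-w(c))\big],$$
where $q$ ranges over distributions on triples with $c\ne ab$. The inner maximum is convex in $q$. It is invariant under
$$(a,b,c)\mapsto(xay^{-1},ybz^{-1},xcz^{-1})\quad\text{and}\quad(a,b,c)\mapsto(b^{-1},a^{-1},c^{-1}),$$
since these maps only permute the weights of a neuron. So some minimizer $q$ is invariant. An invariant $q$ is the law of $(a,b,abg)$, with $a,b$ uniform and $g$ drawn independently from a class weighting. Lemma 2 finishes the proof. ∎

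### B.3 Proof of Lemma 4

For reals $z_1\le\dots\le z_n$ with mean $\bar z$ and standard deviation $\sigma$,
$$\mathbb E_{i,j}|z_i-z_j|=\frac2{n^2}\sum_i(2i-n-1)(z_i-\bar z)\le\kappa_n\sigma .\tag{6}$$
This is Cauchy–Schwarz with $\sum_i(2i-n-1)^2=n(n^2-1)/3$. Equality requires equal spacing. Averaging (1) over $g$ now gives
$$\sum_\rho\operatorname{tr}S_\rho(u)=\mathbb E_{a,a'}|u(a)-u(a')|\le\kappa_N<\kappa .$$

By (1) and Schur's lemma, the left side of (3) equals
$$\mathbb E_{x\in G}\,\mathbb E_{k,k'\in K}\,D_u(xkk'^{-1}x^{-1})=\mathbb E_{x,y\in G}\,\mathbb E_{k,k'\in K}|u(xky)-u(xk'y)|.$$
Apply (6) to each list $(u(xky))_{k\in K}$. The average variance of these lists is at most 1, so their average standard deviation is at most 1. This proves (3). Equality forces every list to be equally spaced, with mean $\mathbb Eu$ and variance 1. Since $xky$ is uniform on $G$, the last claim follows. ∎

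### B.4 Proof of Lemma 5

The squares of all the eigenvalues sum to at least $(24/25)^2=0.9216$. By Lemma 4, this sum is at most $s\kappa$ and at most $s^2+(\kappa-s)^2$. The first bound gives $s>\kappa/2$. On that range the second bound is increasing, and it is below $0.916$ at $s=0.93$. Hence $s>0.93$. The rest of (4) follows from Lemma 4 and $(25/24)^2<1.1$.

We will use the elementary bound
$$(1-\delta/c)^2\le1-1.5\delta\qquad(0\le\delta\le0.225,\ \ 1\le c\le\kappa).\tag{7}$$

**(a)** Suppose $\nu_\rho\le\sqrt3/2=1/\kappa$, and put $\delta=\kappa-s\in(0,0.225)$. Then (4) and (7) give $1\le1-1.5\delta+1.1\delta^2$, which is false.

**(b)** Put $\delta=\kappa_n-s$. Averaging (3) over $K_1$ and $K_2$ gives $\delta\ge2R/n^2$. On the other hand, (4) and (7) give $\delta\le0.75R^2\le0.17R$. Thus
$$R\le\delta+\kappa-\kappa_n\le0.17R+\kappa/n^2,$$
so $R\le1.4/n^2$. It follows that
$$2R/n^2\le\delta\le0.75R^2\le1.05R/n^2 .$$
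Hence $R=\delta=0$. Equality now holds in (3) for $K_1$, so $u$ is pure.

**(c)** Let $x$ be a real unit eigenvector for $s$. We first find a transposition $t$ with $x^\top\rho(t)x\le-1+2\epsilon$. For sgn we can take $\epsilon=0$.

For $\operatorname{sgn}\otimes\operatorname{std}$, view $x$ as a vector in $\mathbb R^n$ with sum zero. If its smallest coordinate gap is $\Delta$, then $1=\sum x_i^2\ge\Delta^2(n^3-n)/12$. Swapping the two closest coordinates gives $x^\top\rho(t)x=-1+\Delta^2$. So we can take $\epsilon=6/(n^3-n)\le1/20$.

Put $b=(1-\epsilon)s$, which exceeds $\sqrt3/2$. Since $t$ is an involution, all terms of (1) at $t$ are nonnegative, and $D_u(t)\ge2b$.

Center $u$ and split its sorted values into two equal halves, with means $\pm\beta$. The mean distance from $u$ to a median is $\beta$, so $D_u(t)\le2\beta$. Thus $b\le\beta\le1$. The variances of the two halves average to $1-\beta^2$. Applying (6) within each half gives
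$$s+R=\mathbb E|u(a)-u(a')|\le\beta+\sqrt{(1-\beta^2)/3}.$$
The right side decreases for $\beta\ge\sqrt3/2$, and $s\ge b$. Hence $R^2\le(1-b^2)/3$, and (4) yields
$$1\le\Big(\frac{\nu_\rho}{1-\epsilon}\Big)^2b^2+\frac{1.1}3(1-b^2).$$
This forces $\nu_\rho\ge1-\epsilon$. If $\rho=\operatorname{sgn}$ and $\nu_\rho\le1$, it also forces $s=b=1$ and $R=0$. Every level set is then a function of the sign, so $u$ is pure. ∎

### B.5 Proof of Lemma 6

If the types differed, (5) would give $LF=0$. So they share a type $\rho$, of dimension $n-1$, and $u,\tilde v$ take the same $n$ values equally often.

By purity, $X_\rho=x\xi^\top$ and $Y_\rho=z\zeta^\top$, where $x,z$ are unit vectors and $|\xi|^2=|\zeta|^2=\kappa_n$. The equality $\|LF\|=J(u)$ gives $|\langle\xi,\zeta\rangle|=\kappa_n$. Changing the signs of $z$ and $\zeta$ if needed, we have $\xi=\zeta$.

Let $A_k$ and $B_k$, for $1\le k<n$, be the nonconstant threshold indicators of $u$ and $\tilde v$. Fourier inversion gives vectors $y_k\in\mathbb R^{n-1}$ with
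$$A_k(a)=1-\tfrac kn+\langle\rho(a)^{-1}x,y_k\rangle,\qquad B_k(a)=1-\tfrac kn+\langle\rho(a)^{-1}z,y_k\rangle .$$
The centered functions $A_k-\mathbb EA_k$ are linearly independent, so the $y_k$ form a basis. Therefore
$$u(a)=u(a')\iff\rho(a)^{-1}x=\rho(a')^{-1}x,$$
$$u(a)=\tilde v(a')\iff\rho(a)^{-1}x=\rho(a')^{-1}z .$$
So the orbit $\Omega$ of $x$ has exactly $n$ points and contains $z$. Moreover, $u(a)=h(a^{-1}x)$ and $v(b)=-h(bz)$ for a bijection $h$ from $\Omega$ to the progression.

The permutation representation on $\Omega$ has dimension $n$ and contains both $1$ and $\rho$. It is therefore $1\oplus\rho$, and the action is doubly transitive. Consequently
$$F(c)=\frac{n\kappa_n}{n-1}\mathbf 1[cz\ne x],\qquad LF(c)=\frac{\lambda_\rho\kappa_n}{n-1}\big(1-n\mathbf 1[cz=x]\big).\tag{8}$$
Lemma 2 now gives the required $w$. ∎

### B.6 Proof of Lemma 7

Formula (8) holds for every coset neuron with $\alpha=1$. Substituting it into $\psi_\tau=\frac12\langle LF,w\rangle$ and rescaling proves the first claim.

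For distinct $x,y\in\Omega$, the average of $(h(x)-h(y))_+$ over all bijections $h$ is $n\kappa_n/(2(n-1))$. By Carathéodory's theorem, a distribution $p$ on at most $n^2$ bijections has the same averages. Give the neuron $(i,j,h)$ mass $Pp(h)/n^2$. The total output is
$$\frac P{4N}\sqrt{\frac2{n-1}}\;\frac{n\kappa_n}{2(n-1)}\;\mathbb E_{i,j}\Big[\mathbf 1[abj\ne i]\big(1-n\mathbf 1[cj=i]\big)\Big].$$
The last expectation equals $(\operatorname{fix}(c^{-1}ab)-1)/n$. ∎

## C Proofs for symmetric groups

### C.1 Two lemmas on permutations

Suppose $zK=K$. Then the image of $\mathbb E_{k\in K}\pi(k)$ lies in the fixed space of $\pi(z)$. That space has dimension at most $(d_\pi+\operatorname{Re}\chi_\pi(z))/2$, so
$$r_\pi(K)\le\tfrac12\big(1+\operatorname{Re}\chi_\pi(z)/d_\pi\big).\tag{9}$$

**Lemma 13.** *The natural action of $S_n$ for $n\ge5$, the exotic action of $S_6$, and the action of $S_5$ on the six cosets of $F_{20}$ are admissible.*

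*Proof.* For the natural action, let $K_1$ be generated by an $n$-cycle. By the Murnaghan–Nakayama rule, irreducible characters take values in $\{0,\pm1\}$ on an $n$-cycle. So (9) gives $r_\pi(K_1)\le3/4$ unless $\pi=\operatorname{sgn}$. By Hall's theorem, the identity and an odd derangement extend to the rows $K_2$ of a Latin square. Then $r_{\rm sgn}(K_2)\le(1-2/n)^2$. Every required average is at most $\max(7/8,\,1-2/n+2/n^2)\le1-2/n^2$.

The exotic case follows by applying the automorphism. In $S_5$, an element of order 6 is odd and acts on the six cosets as a 6-cycle. All its irreducible character values lie in $\{0,\pm1\}$. Take $K_1=K_2$ to be the group it generates and apply (9). ∎

**Lemma 14.** *Let $G$ be $S_n$ or $A_n$ with $n\ge22$, let $\tau$ be uniform on 3-cycles, and put $\Gamma_0=3\eta_n/(n-1)$. Every $\pi$ other than $\operatorname{sgn}$, $\operatorname{std}$ and $\operatorname{sgn}\otimes\operatorname{std}$ has $d_\pi\ge n(n-3)/2$ and $\mu_\pi\le0.83\,\Gamma_0$.*

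*Proof.* Note that $\Gamma_0^2=12(n+1)/(n^2(n-1)^2)$. Let $c_2$ count 2-cycles. The characters of the shapes $(n-2,2)$ and $(n-2,1,1)$ are
$$\tfrac12\operatorname{fix}\cdot(\operatorname{fix}-3)+c_2\qquad\text{and}\qquad\tfrac12(\operatorname{fix}-1)(\operatorname{fix}-2)-c_2 .$$
These shapes and their conjugates have $d_\pi\ge n(n-3)/2$ and $\lambda_\pi\le6/(n-1)$. For them, $\mu_\pi^2/\Gamma_0^2\le6n/((n+1)(n-3))<0.31$.

For the remaining shapes we use two published facts.

- (Rasala, 1977.) Let $n\ge22$. A shape whose first row and column both have length at most $n-3$ has dimension at least $n(n-1)(n-5)/6$. If both have length at most $n-4$, the dimension is at least $n(n-1)(n-2)(n-7)/24$.
- (Frobenius; see Ingram, 1950.) The normalized character of a shape on a 3-cycle is $3\big(\sum_{(i,j)}(j-i)^2-\binom n2\big)/(n(n-1)(n-2))$, where the sum is over its cells.

On restriction to $A_n$, only self-conjugate shapes split. Each splits into two halves with the same normalized character on 3-cycles, and Rasala's second bound applies to these shapes. So in both groups the remaining $\pi$ have $d_\pi\ge n(n-1)(n-5)/6$ and $\lambda_\pi\le1+3/(2(n-2))\le1.075$. Hence
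$$\frac{\mu_\pi^2}{\Gamma_0^2}\le1.075^2\,\frac{n(n-1)}{2(n+1)(n-5)}<0.83^2 .\qquad∎$$

We also use the standard fact that subgroups of index $n$ in $S_n$ or $A_n$ are point stabilizers when $n\ge5$ and $n\ne6$. The subgroups of index 6 in $S_6$ are the stabilizers in its two actions, and those in $S_5$ are the conjugates of $F_{20}$.

### C.2 Proof of Theorem 8

**The network.** We have $1/\Gamma=1/\Gamma_0+1/6$. Take a natural block of mass $\Gamma/\Gamma_0=1-\Gamma/6$ and a sign block of mass $\Gamma/6$. Suppose $g$ moves $k$ points. Multiplied by $4\sqrt2N$, the logit gap at $abg$ is $k\Gamma/3$ for even $g$ and $(k+1)\Gamma/3$ for odd $g$. Its minimum over $g\ne e$ is $\Gamma$, attained exactly on transpositions and 3-cycles.

**The weighting.** Give transpositions total weight $\Gamma/2$ and 3-cycles total weight $1-\Gamma/2$. Then
$$\lambda_{\rm sgn}=\Gamma,\qquad \lambda_{\rm std}=\frac{3-\Gamma/2}{n-1}=\frac\Gamma{\eta_n},\qquad \lambda_{{\rm sgn}\otimes{\rm std}}=\lambda_{\rm std}+\Gamma\,\frac{n-3}{n-1}.$$
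Thus $\nu_{\rm sgn}=1=1/\kappa_2$, $\nu_{\rm std}=1/\kappa_n$, and
$$\nu_{{\rm sgn}\otimes{\rm std}}=q_n:=\frac1{\kappa_n}+\frac{n-3}{(n-1)^{3/2}} .$$
The sequence $q_n$ decreases for $n\ge7$, and $q_{53}<0.9996$. So $q_n<1-6/(n^3-n)$ for all $n\ge53$.

For any other $\pi$, the transpositions add at most $\Gamma$ to $\lambda_\pi$. Since $\Gamma_0<0.01$ and $d_\pi\ge1325$, Lemma 14 gives
$$\nu_\pi\le0.83(1+\Gamma_0/6)+d_\pi^{-1/2}<0.86<\sqrt3/2 .$$
By Lemmas 5 and 13, every $u$ with $\sigma(u)=1$ and $J(u)\ge\Gamma$ is pure of type std or sgn. The blueprint gives the margin and property 1.

Let $P$ be the total mass of the natural neurons. Averaging (2) over 3-cycles and using Lemma 7 gives $P\Gamma_0=\Gamma$. This is property 2.

**The logits.** Fix $a,b$. By property 1,
$$f(a,b)[abg]=c_0+\sum_jC_{j,g(j)}+\beta\operatorname{sgn}(g),$$
where we may take $C_{jj}=0$. For distinct $j,k,l$, equation (2) says
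$$C_{jk}+C_{kj}=2\beta-\gamma^*,\qquad C_{jk}+C_{kl}+C_{lj}=-\gamma^* .$$
Adding the equations for the two orientations of a triangle gives $\beta=\gamma^*/6$. The off-diagonal array $C_{jk}+\gamma^*/3$ is then antisymmetric and sums to zero around each triangle, so it has the form $y_k-y_j$. Hence $\sum_jC_{j,g(j)}=-\gamma^*(n-\operatorname{fix}g)/3$. All output weights have mean zero, which determines $c_0$ and proves property 3.

**Sharpness.** Let $5\le n\le52$ and $m>N^3$, and suppose the two-block network were optimal. Lemma 3 would give a $\tau$ with $M(\tau)=\Gamma$, supported on transpositions and 3-cycles. Optimality of the sign neurons forces $\lambda_{\rm sgn}=\Gamma$, so $\tau$ is the weighting above.

For any function $u$ with values $\pm1$, the definition of $S_\rho$ gives
$$S_\rho(u)=d_\rho\,\hat u(\rho)\hat u(\rho)^* .\tag{10}$$
Take $u(a)=\operatorname{sgn}(a)\,h(a^{-1}(1))$, where $h:[n]\to\{\pm1\}$ is as balanced as possible. Then $S_{{\rm sgn}\otimes{\rm std}}(u)$ has rank one and trace at least $1-n^{-2}$. So $M(\tau)\ge(1-n^{-2})q_n\Gamma$. Direct evaluation shows that the minimum of $(1-n^{-2})q_n$ over $5\le n\le52$ is $1.0003\ldots$, attained at $n=52$. This is a contradiction.

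Finally, by Lemma 7 with the same weighting, any network with property 1 has margin at most $\Gamma/(4\sqrt2N)$. So property 1 fails. ∎

### C.3 Proof of Theorem 9

Write $\rho,\rho'$ for the natural and exotic standard representations.

**Lemma 15.** *On $S_6$, if $\sigma(u)=1$, every eigenvalue of $S_{\Lambda^2\rho}(u)$ is less than $1.1$.*

*Proof.* Realize $\pi=\Lambda^2\rho$ on the real antisymmetric $6\times6$ matrices with zero row sums. Let $x$ be a unit eigenvector, and let $V$ be the space of functions $g\mapsto\langle x,\pi(g)y\rangle$. The eigenvalue equals $2\int\|\Pi_VA_t\|^2dt$, where $\Pi_V$ is the orthogonal projection. By Schur orthogonality, any $Z\in V$ of norm 1 has $\mathbb EZ=0$ and $|Z|\le\sqrt{10}<3.2$.

We claim that $\mathbb EZ^3=0$. This moment is an invariant cubic polynomial in the entries of $y$. By inclusion–exclusion, it is a linear combination of sums $\sum\prod_{(\alpha,\beta)\in E(H)}y_{i_\alpha i_\beta}$, where $H$ is a directed multigraph with three edges and the vertex labels $i_\alpha$ range freely over $[6]$. Such a sum vanishes if $H$ has a loop or a vertex of degree one. The remaining graphs are a triple edge and a triangle. They give multiples of $\sum y_{ij}^3$ and $\operatorname{tr}(y^3)$, which vanish by antisymmetry.

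The polynomial
$$Q(z)=(z+3.2)(z+0.4)^2=z^3+4z^2+2.72z+0.512$$
is nonnegative for $z\ge-3.2$. For $z\ge0$ it is at least $(4+2\sqrt{2.72})z^2\ge7.25z^2$. Hence $\mathbb EZ_+^2\le4.512/7.25<5/8$.

Let $A$ be an indicator of mean $r$. Then $\langle A,Z\rangle\le\sqrt{5r/8}$ for every such $Z$. Applying this also to $1-A$, and using $\operatorname{Var}A=r(1-r)$, we get
$$\|\Pi_VA\|^2\le p(r):=\min\{\tfrac58r,\ r(1-r),\ \tfrac58(1-r)\}.$$
Let $u^\downarrow$ be the decreasing rearrangement of $u$ on $[0,1]$. Since $p(0)=p(1)=0$,
$$2\int p(\mathbb EA_t)\,dt=2\int_0^1p'(r)\big(u^\downarrow(r)-\mathbb Eu\big)\,dr\le2\|p'\|_{L^2}=2\sqrt{\frac{229}{768}}<1.1 .\qquad∎$$

**The network.** On nonidentity elements, $\operatorname{fix}+\operatorname{fix}'$ is at most 4. It equals 4 on the cycle types $2$, $2^2$, $2^3$ and $4$. Two blocks of mass $1/2$, one for each action, therefore achieve
$$\Gamma=\tfrac45\eta_6=\frac{4\sqrt7}{15\sqrt3}.$$

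**The weighting.** Give cycle type $2^2$ total weight $5/6$ and cycle type $4$ total weight $1/6$. This $\tau$ is invariant under outer automorphisms. The character table gives the following values.

| Representation | Dimension | $\chi(2^2)$ | $\chi(4)$ | $\lambda$ | $\nu$ |
|---|---|---|---|---|---|
| sgn | 1 | 1 | −1 | 1/3 | $<0.82$ |
| $\rho,\ \rho'$ | 5 | 1 | 1 | 4/5 | $1/\kappa_6$ |
| ${\rm sgn}\otimes\rho,\ {\rm sgn}\otimes\rho'$ | 5 | 1 | −1 | 13/15 | $<0.96$ |
| $(4,2)$ | 9 | 1 | −1 | 25/27 | $<0.76$ |
| $(2,2,1,1)$ | 9 | 1 | 1 | 8/9 | $<0.73$ |
| $\Lambda^2\rho,\ \Lambda^2\rho'$ | 10 | −2 | 0 | 7/6 | $<0.906$ |
| $(3,2,1)$ | 16 | 0 | 0 | 1 | $<0.62$ |

Apply Lemma 5. By the automorphism, it suffices to treat one representation in each row. Part (a) excludes dimensions 1, 9 and 16. Part (c) excludes the third row, since $0.96<1-6/210$.

If a ten-dimensional representation were leading, (4) and Lemma 15 would give
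$$1\le0.906^2s^2+1.1(\kappa-s)^2\qquad\text{for some }s\in[0.93,1.1].$$
The right side is convex and is below $0.997$ at both endpoints, so this is impossible. The leading representation is thus $\rho$ or $\rho'$, and part (b) applies. The blueprint gives the margin and property 1.

**The masses.** Let the two actions carry masses $P$ and $P'$, with $P+P'=1$. Lemma 7, applied to the uniform weightings on types $2$ and $2^3$, gives $2P+6P'\ge4$ and $6P+2P'\ge4$. Hence $P=P'=1/2$. Both inequalities are tight, so every logit gap on these two classes also equals $\gamma^*$.

**The logits.** Fix $a,b$, and let $\Delta(g)$ be $f(a,b)[abg]$ minus its claimed value. By property 1,
$$\Delta(g)=\operatorname{tr}(A\rho(g))+\operatorname{tr}(B\rho'(g))$$
for real matrices $A,B$. We know that $\Delta(g)=\Delta(e)$ on types $2$, $2^2$, $2^3$ and $4$. The average of $\Delta$ over type $2^2$ is $\Delta(e)/5$, so this common value is zero.

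In particular, $\Delta$ vanishes on $E=\langle(12),(34),(56)\rangle$. Consider the character of $E$ with values $-1,1,1$ on these generators. It occurs in $\rho$ only on the line spanned by $e_1-e_2$. Its multiplicity in $\rho'$ is $(5-1-1-3)/8=0$. Pairing it with $\Delta$ gives $(e_1-e_2)^\top A(e_1-e_2)=0$. The same holds for every pair of indices, so $A$ is antisymmetric. By the automorphism, so is $B$.

Finally, restriction to 4-cycles defines a conjugation-equivariant linear map on the pairs $(A,B)\in\Lambda^2\rho\oplus\Lambda^2\rho'$. The two summands are irreducible and inequivalent. The map is nonzero on each, since an orthogonal matrix of order 4 is not symmetric. It is therefore injective, and $A=B=0$. ∎

## D Proofs for alternating and linear groups

*Proof of Theorem 10.* The smallest number of points moved by a nonidentity element is $\ell$. It is attained by 3-cycles in $A_n$ and by transvections in $GL_k(\mathbb F_2)$. One block of mass 1 achieves $\Gamma=\ell\eta_n/(n-1)$. Let $\tau$ be uniform on these elements, so that $\nu_{\rm std}=1/\kappa_n$. By the blueprint and Lemma 5(a,b), it suffices to show that the action is admissible and that $\nu_\pi\le\sqrt3/2$ for $\pi\ne\operatorname{std}$.

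**Alternating groups.** Lemma 14 gives the bound on $\nu_\pi$. Let $z$ be the shift $i\mapsto i+1$ on $\mathbb Z_n$. For odd $n$, take $K=\langle z\rangle$. For even $n$, let $t=(0\ 2)$ and take
$$K=\{z^j:j\text{ even}\}\cup\{z^jt:j\text{ odd}\}.$$
In both cases $K\subseteq A_n$ is sharply transitive and $z^2K=K$. The centralizer of $z^2$ has order at most $n^2/2$, so column orthogonality gives $|\chi_\pi(z^2)|\le n$. For $\pi\ne\operatorname{std}$ we have $d_\pi\ge2n$, and (9) gives $r_\pi(K)\le3/4$. So $K_1=K_2=K$ proves admissibility.

**Linear groups.** By Tiep and Zalesskii (1996), for $k\ge7$ every nontrivial irreducible representation of $GL_k(\mathbb F_2)$ other than std has dimension at least $(2^k-1)(2^{k-1}-4)/3$. This is at least $20n$. Since $\lambda_\pi\le2$ and $\Gamma>\eta_n/2$, we get $\nu_\pi<4/(\kappa_n\sqrt{20})<0.8$.

Let $K$ be $\mathbb F_{2^k}^\times$, acting by multiplication. It is sharply transitive, and a generator $z$ has centralizer $K$. So $|\chi_\pi(z)|\le\sqrt n$, and (9) again gives $r_\pi(K)\le3/4$. ∎

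## E Proofs for general finite groups

Choose $\tau$ attaining equality in Lemma 3, and put $\Gamma=M(\tau)$ and $\nu_\rho=\mu_\rho/\Gamma$. By the definition of $M(\tau)$,
$$\nu_\rho\,\|S_\rho(u)\|_{\rm op}\le1\qquad\text{whenever }\sigma(u)\le1.\tag{11}$$
We can therefore bound $\nu_\rho$ with test functions, without knowing $\tau$.

### E.1 Proof of Theorem 11

Fix $\rho$ and a unit vector $x$, and put $\xi(g)=x^*\rho(g)x$. Let $y$ be a standard Gaussian vector. Take $x,y$ real if $\rho$ is real, and complex otherwise. Set $u_y(a)=\operatorname{sign}\operatorname{Re}(x^*\rho(a)y)$. The Gaussian sign identity gives
$$\mathbb E_yD_{u_y}(g)=1-\tfrac2\pi\arcsin\operatorname{Re}\xi(g).$$
All Taylor coefficients of arcsin are nonnegative. Every moment $\mathbb E_g\,\xi^j\bar\xi^k$ is also nonnegative, because it is the squared norm of the projection of $x^{\otimes j}\otimes\bar x^{\otimes k}$ onto the invariant vectors. Therefore
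$$\mathbb E_y\,x^*S_\rho(u_y)x=\frac{2d_\rho}\pi\,\mathbb E_g\big[\xi\arcsin\operatorname{Re}\xi\big]\ge\frac{d_\rho}\pi\big(\mathbb E|\xi|^2+\mathbb E\xi^2\big).$$
Since $\mathbb E|\xi|^2=1/d_\rho$, this is at least $1/\pi$, and at least $2/\pi$ for real $\rho$. By (11), $\nu_\rho\le C/\kappa$ for all $\rho$.

Normalize the neuron as in Lemma 2, and take a singular value decomposition of each $\hat w(\rho)$. This expands $w/\|w\|$ in orthonormal normalized matrix coefficients. By (5), the coefficients $a_k$ are the singular values of the matrices $\nu_\rho X_\rho Y_\rho^*$. By Cauchy–Schwarz and Lemma 4,
$$\sum_ka_k\le\big(\max_\rho\nu_\rho\big)\sum_\rho\|X_\rho\|_F\|Y_\rho\|_F\le\kappa\max_\rho\nu_\rho\le C.\tag{12}$$
Since $\sum a_k^2=1$, we have $a_1\ge1/C$. With $H=\sum_{k\le r}a_k$, we also have $\sum_{k>r}a_k^2\le(H/r)(C-H)\le C^2/(4r)$.

Let $\rho$ be the representation of $\varphi_1$. Then
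$$a_1^2\le\nu_\rho^2\,\|S_\rho(u)\|_{\rm op}\|S_\rho(\tilde v)\|_{\rm op}.\tag{13}$$
Each operator norm is at most $\kappa$, so each is at least $\kappa/C^4$. Now $\operatorname{tr}S_\rho(u)$ is twice the integral over $t$ of the part of $\operatorname{Var}A_t$ lying in $\rho$, while $2\int\operatorname{Var}A_t\,dt<\kappa$. So some nonconstant $A_t$ has the required fraction of its variance in $\rho$. The same holds for $\tilde v$, and hence for $v$. ∎

### E.2 Proof of Theorem 12

For each nontrivial representation of $S_5$, we give a function with values $\pm1$ whose projection on it is a single matrix coefficient of squared norm at least $24/25$.

- For sgn, use sgn itself.
- For the standard representations on five and six points, use $h(a^{-1}i)$, with signs $h$ as balanced as possible.
- For the products of these two with sgn, multiply the preceding functions by sgn.
- For the six-dimensional representation $\Lambda^2\operatorname{std}$, put $x_k=a^{-1}(k)$ and use
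$$\operatorname{sign}(x_2-x_1)+\operatorname{sign}(x_3-x_2)+\operatorname{sign}(x_1-x_3).$$
This takes values $\pm1$. It pairs an oriented triangle, which is antisymmetric with zero row sums, with a permuted copy of the matrix $(\operatorname{sign}(j-i))_{ij}$. So it is a matrix coefficient of $\Lambda^2\operatorname{std}$.

By (10) and (11), all $\nu_\rho\le25/24$. Then (12) gives $\sum a_k<1.203$. Hence $a_1>0.83$ and $a_1+\sqrt{1-a_1^2}<1.203$. The left side of the last inequality decreases for $a_1>1/\sqrt2$ and exceeds $1.21$ at $a_1^2=0.94$. So $a_1^2>0.94$.

Lemma 5 applies to $u$ and $\tilde v$. The representation $\rho$ of $\varphi_1$ must be leading for both, since otherwise (4) and (13) would give $a_1^2\le1.1\cdot0.225\,\kappa<0.3$.

Suppose $\rho$ comes from one of the three stated actions, of degree $n\in\{2,5,6\}$. Comparing Lemmas 2 and 7 gives $\nu_\rho\le1/\kappa_n$. By Lemma 5(b,c) and Lemma 13, $u$ and $\tilde v$ are pure. Lemma 6 then shows that the neuron is a coset neuron for that action. ∎
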